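\documentclass[10pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ul}[1]{\underline{#1}}

\title{On the Achievable Rates of Pairwise Collaborative Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the partial decode-and-forward region of Astaneh, Gazor and Behroozi is achievable in the full-duplex discrete memoryless Pairwise Collaborative Network (PCN). In this network one transmitter--receiver pair relays part of the message of another pair while exchanging a message of its own. We put the relayed message on a random tree code. Every user decodes it in the forward direction, and reads only blocks in which all upstream users are already sending the symbol to be decoded. Each rate constraint is then an instance of one point-to-point random coding bound. The proof needs no backward decoding, nested blocks, choice of decoding order, typical sequences or multiple access coding theorem. It shows that two of the original constraints can be dropped, and it also applies to the Gaussian PCN with average power constraints. The price is a decoding delay that grows as the rates approach the boundary of the region.
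\end{abstract}

\begin{IEEEkeywords}
Pairwise collaborative network, decode and forward, tree codes.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
A user that overhears a transmission can help to deliver it. The basic model for such help is the relay channel of van der Meulen \cite{vdm}, for which Cover and El Gamal \cite{ceg} developed decode-and-forward coding. Astaneh, Gazor and Behroozi \cite{agb} considered a relay that is itself a communicating pair. In their Pairwise Collaborative Network (PCN), user 1 has a message for user 4 and user 2 has a message for user 3. Part of the first message travels along the route $1\to2\to3\to4$. The main result of \cite{agb} is an achievable rate region for this network.

The argument in \cite{agb} uses block Markov superposition coding and backward decoding, quotes coding theorems for multiple access channels with correlated sources, and applies Fourier--Motzkin elimination. One step needs further justification. User 3 is asked to find two consecutive relayed messages from a single block, although their rate is counted only once. That count is correct in backward decoding, where the later message is already known. User 3, however, must forward the earlier message in the very next block.

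Several authors have developed general methods for such timing problems. Xie and Kumar \cite{xk05} and Kramer, Gastpar and Gupta \cite{kgg} treated multiple relays by sliding-window decoding, which applies a different test to each block of a window and adds up the resulting mutual informations. Xie and Kumar \cite{xk07} found that with several sources this can fall short of backward decoding, which they carried out over nested batches of blocks. Wu and Xie \cite{wx} used the same nesting, with dummy messages closing each batch, to combine two kinds of relays. Sankar, Kramer and Mandayam \cite{skm} recovered the backward decoding region of the multiple access relay channel from several sliding-window schemes with different offsets. Ponniah and Xie \cite{px} extended that approach to larger networks, choosing the decoding order according to the rate point. We know of no later proof of the PCN region itself, and nested backward decoding appears to be the most direct existing way to complete the original one.

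In this paper we avoid the timing problem. Each codeword depends on the whole past of the relayed message, and users 2, 3 and 4 lag behind the source by $1$, $D$ and $D^2$ blocks. To decode a symbol, a user ignores the blocks sent before its predecessor learned that symbol. These make up at most a fraction $1/D$ of its waiting time. In every remaining block, a wrong value of the symbol changes the codewords of \emph{all} upstream users, so there is a single error event, and it is of point-to-point type.

The ingredients have earlier sources. The message splitting and the order of superposition are those of \cite{agb}. Geometrically growing delays occur in nested backward decoding \cite{xk07,wx}, which is the closest earlier method. Random tree codes, decoded one symbol at a time after looking ahead, come from sequential decoding \cite{wr}. Dropping the constraint for an unwanted message is familiar from the interference channel \cite{cmge}. Our contribution is to combine the tree code with the shortened window, which replaces the batches and the backward passes.

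Section~\ref{sec:mod} fixes the model. Section~\ref{sec:pdf} states and proves the achievable region for finite alphabets, Section~\ref{sec:awgn} treats additive white Gaussian noise (AWGN), and Section~\ref{sec:con} concludes.

\section{System Model}
\label{sec:mod}
A PCN is a memoryless channel $p(y_2,y_3,y_4|x_1,x_2,x_3)$ in which user $i$ sends $x_i$ and user $j$ observes $y_j$. Users 2 and 3 are full duplex. All alphabets are finite except in the Gaussian case. The messages $w_1$ and $w_2$ are independent and uniform. Each input of user 1 is a function of $w_1$, each input of user 2 is a function of $w_2$ and its own past outputs, and each input of user 3 is a function of its own past outputs. An error occurs unless user 4 recovers $w_1$ and user 3 recovers $w_2$. A pair $(R_1,R_2)$ is \emph{achievable} if, for every $\epsilon>0$, there are arbitrarily long codes with rates at least $R_1-\epsilon$ and $R_2-\epsilon$ and error probability at most $\epsilon$.

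In the AWGN PCN the signals are real and
\[
Y_j=Z_j+\sum_{i\ne j}\sqrt{h_{ij}}\,X_i,\qquad Z_j\sim\mathcal N(0,N_j),
\]
with $N_j>0$ and $h_{ij}\ge0$. Every sequence sent by user $i$ must have average power at most $P_i$, where $P_i>0$.

Sequences are underlined, and $p(\ul y|\ul x)$ is the product of the single-letter probabilities. Logarithms are binary, $\bar x=1-x$, and $\mathcal C(x)=\frac12\log(1+x)$.

\section{Collaboration via Partial Decode-and-Forward on a Tree Code}
\label{sec:pdf}
User 1 divides its message into a relayed part, which all other users decode, and a direct part, which only user 4 needs. Fix a distribution
\begin{equation}
\label{eq:law}
\begin{split}
&p(x_3)\,p(u_1|x_3)\,p(u_2|u_1,x_3)\\
&\qquad\times p(x_2|u_1,x_3)\,p(x_1|u_1,u_2,x_3).
\end{split}
\end{equation}
Write $V=(U_1,U_2,X_3)$ and put
\begin{align*}
\phi_0&=I(U_2;Y_2|U_1,X_2,X_3),\\
\psi_1&=I(X_1;Y_4|V,X_2),\qquad \psi_2=I(X_2;Y_3|V,X_1),\\
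\phi_2&=\min\{I(V,X_1,X_2;Y_3|X_3),\,I(V,X_1,X_2;Y_4)\},\\
\phi_3&=\min_{j=3,4}I(X_1,X_2;Y_j|V).
\end{align*}

\begin{theorem}
\label{thm}
For every PCN with finite alphabets and every distribution (\ref{eq:law}) on finite sets, all nonnegative pairs satisfying
\begin{equation}
\label{eq:region}
\left\{
\begin{aligned}
R_1&\le\phi_0+\psi_1,\\
R_2&\le\psi_2,\\
R_1+R_2&\le\min\{\phi_2,\ \phi_0+\phi_3\}
\end{aligned}
\right.
\end{equation}
are achievable.
\end{theorem}

The region in \cite[eq.~(2)]{agb} is obtained from (\ref{eq:region}) by making the inequalities strict and lowering $\psi_1$ and $\psi_2$ to
\[
\min_{j=3,4}I(X_1;Y_j|V,X_2)\quad\text{and}\quad\min_{j=3,4}I(X_2;Y_j|V,X_1).
\]
The split-rate conditions in \cite[eq.~(1)]{agb} imply those of \cite[eq.~(2)]{agb} by addition. Theorem~\ref{thm} therefore contains both forms of the original result.

To prove the theorem, let $R_{12}=\min\{R_1,\phi_0\}$ and $R_{11}=R_1-R_{12}$. If $R_{11}>0$, then $R_{11}=R_1-\phi_0$, so
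\begin{equation}
\label{eq:split}
R_{11}\le\psi_1,\quad R_{11}+R_2\le\phi_3\qquad\text{if }R_{11}>0.
\end{equation}
Fix an integer $D\ge3$, let $\theta=1-2/D$, and give the four users the delays
\[
(d_1,d_2,d_3,d_4)=(0,1,D,D^2).
\]
We send $B+D^2$ blocks of $n$ channel uses, where $B=D^3$. Block $b$ introduces a relayed index $m_b$, a direct index $k_b$ and an index $l_b$ of user 2. They take
\[
M=\lceil2^{n\theta R_{12}}\rceil,\quad K=\lceil2^{n\theta R_{11}}\rceil,\quad L=\lceil2^{n\theta R_2}\rceil
\]
values, respectively. The messages are $w_1=(m_b,k_b)_{b\le B}$ and $w_2=(l_b)_{b\le B}$, and all later indices equal $1$. We write $m^b=(m_1,\dots,m_b)$, which is empty for $b\le0$.

\medskip
\emph{Random Codebook Construction:}

Independently for each block $b$, and once for each value of the argument shown, draw the words
\begin{gather*}
\ul x_{3,b}(m^{b-D}),\quad \ul u_{1,b}(m^{b-1}),\quad \ul u_{2,b}(m^b),\\
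\ul x_{2,b}(m^{b-1},l_b),\quad \ul x_{1,b}(m^b,k_b).
\end{gather*}
Each word is drawn letter by letter, with fresh randomness, from its factor in (\ref{eq:law}). The words on which that factor is conditioned are its \emph{parents}. Their arguments are determined by its own.

\medskip
\emph{Encoding:}

In block $b$, user $i\in\{1,2,3\}$ sends $\ul x_{i,b}$. Users 2 and 3 use their own estimates of the prefix $m^{b-d_i}$.

\medskip
\emph{Decoding:}

Every decision maximizes a likelihood, with ties broken by a fixed rule.
\begin{enumerate}
\item User $j\in\{2,3,4\}$ estimates $m_s$ at the end of block $s+d_j-1$. It holds $m^{s-1}$ at its earlier estimates and reads only the window of blocks $b$ with
\begin{equation}
\label{eq:window}
s+d_{j-1}\le b<s+d_j.
\end{equation}
User 2, which knows $l_s$, maximizes $p(\ul y_2|\ul u_1,\ul u_2,\ul x_2,\ul x_3)$ over $m_s$. Users 3 and 4 maximize $p(\ul y_j|\ul x_1,\ul x_2,\ul x_3)$ over $m_s,\dots,m_{s+d_j-1}$ and the pairs $(k_b,l_b)$ of the window, and keep only $m_s$.
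\item After the last block, and for each $b\le B$, users 3 and 4 hold $m^b$ at their estimates and maximize $p(\ul y_j|\ul x_1,\ul x_2,\ul x_3)$ in block $b$ over $(k_b,l_b)$. User 3 keeps $l_b$ and user 4 keeps $k_b$.
\end{enumerate}
By the first rule, user $j$ has an estimate of $m^{b-d_j}$ before block $b$, so the encoding is causal. All users have an estimate of $m^B$ by the end.

\medskip
\emph{Error Analysis:}

We use only the following form of the classical random coding bound (compare \cite{shannon,ppv}).

\begin{lemma}
\label{lem}
Let $(\ul S,\ul T,\ul Y)$ consist of $\nu$ independent copies of $(S,T,Y)$. Suppose that, given $(\ul S,\ul T,\ul Y)$, each of $\ul T_1,\dots,\ul T_J$ has law $p(\ul t|\ul S)$; they may depend on one another. If $J=O(2^{\nu r})$ with $r<I(T;Y|S)<\infty$, then as $\nu\to\infty$,
\[
\Pr\{p(\ul Y|\ul S,\ul T_a)\ge p(\ul Y|\ul S,\ul T)\text{ for some }a\}\to0.
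\]
\end{lemma}
\begin{IEEEproof}
Given $(\ul S,\ul T,\ul Y)$, the mean of $p(\ul Y|\ul S,\ul T_a)$ is $p(\ul Y|\ul S)$. By Markov's inequality and the union bound, the probability is at most
\[
E\min\left\{1,\ J\,\frac{p(\ul Y|\ul S)}{p(\ul Y|\ul S,\ul T)}\right\}.
\]
By the law of large numbers, $1/\nu$ times the logarithm of the fraction tends to $-I(T;Y|S)$ in probability. The minimum therefore tends to zero in probability and, being bounded, in mean.
\end{IEEEproof}

Fix the messages. Write the channel outputs as functions of the inputs and of independent noise. Consider an \emph{ideal run}, with the same codebook and noise, in which every encoder and every decision uses the true indices in place of earlier estimates. If no decision of the ideal run is wrong, then by induction on time the actual run coincides with it. The number of decisions does not depend on $n$. It is thus enough to show that each decision of the ideal run errs with probability tending to zero.

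Call a word \emph{true} if its argument is the true one. The parents of a true word are true. We may therefore draw the true words first, then the outputs of the ideal run, and then the rest of the codebook. The true words and outputs are i.i.d.\ over all channel uses, with the law given by (\ref{eq:law}) and the channel.

Suppose that a candidate uses, in every block examined, the true words for a set $S$ of the five variables and other words for the remaining set $T$. (For user 2 we omit $X_1$, which is not a parent of any variable.) Since $S$ contains the parents of its members, the factors of (\ref{eq:law}) belonging to $T$ multiply to the conditional law of $T$ given $S$. Hence the $T$-words of the candidate have the law required in Lemma~\ref{lem}. The likelihood used by the decoder is also that of the lemma, because $U_1$ and $U_2$ affect the outputs only through the inputs.

It remains to identify $S$ and to count. Throughout the window (\ref{eq:window}),
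\begin{equation}
\label{eq:key}
b-d_i\ge s\quad\Longleftrightarrow\quad i<j.
\end{equation}
A candidate with a wrong $m_s$ thus has a wrong prefix $m^{b-d_i}$ for every $i<j$ and the true prefix for every $i\ge j$, \emph{whatever its other indices are}. This gives the first three rows below. The last three list the errors under the second decoding rule, where $m^b$ is true. The final column is a lower bound on $I(T;Y_j|S)$, by definition.
\[
\begin{array}{c|c|c|c|c}
j&\text{wrong}&S&\text{rate }\rho&\text{bound}\\ \hline
2&m_s&U_1,X_2,X_3&R_{12}&\phi_0\\
3&m_s&X_3&R_1+R_2&\phi_2\\
4&m_s&\varnothing&R_1+R_2&\phi_2\\ \hline
4&k_b\text{ only}&V,X_2&R_{11}&\psi_1\\
3&l_b\text{ only}&V,X_1&R_2&\psi_2\\
3,4&k_b\text{ and }l_b&V&R_{11}+R_2&\phi_3
\end{array}
\]
In the second and third rows the window has $\nu=nd_j(1-1/D)$ letters, and there are at most $(MKL)^{d_j}=O(2^{nd_j\theta\rho})$ candidates. In the other rows $\nu=n$, and there are $O(2^{n\theta\rho})$ candidates. So every row has $O(2^{\nu\kappa\rho})$ candidates, where
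\[
\kappa=\frac{\theta}{1-1/D}=\frac{D-2}{D-1}<1.
\]
An index of rate zero takes one value and cannot be wrong. Hence, in any row that has a candidate, (\ref{eq:region}), (\ref{eq:split}) and $R_{12}\le\phi_0$ give $0<\rho\le I(T;Y_j|S)$. Lemma~\ref{lem} applies with $r=\kappa\rho$.

These bounds do not depend on the messages. The error probability, averaged over messages and codebooks, therefore tends to zero as $n\to\infty$, and for each $n$ some codebook does at least as well as the average. Its rates are at least
\[
\frac{\theta B}{B+D^2}\,R_i=\frac{D-2}{D+1}\,R_i,\qquad i=1,2.
\]
Since $D$ is arbitrary, Theorem~\ref{thm} follows. \hfill$\blacksquare$

\medskip
\emph{Remark:} The skipped blocks are exactly those that would create further error events. In block $s$, for example, a candidate of user 3 with a wrong $m_s$ and the correct $l_s$ still uses the true word $\ul x_{2,s}$, so a window containing that block must treat such candidates separately. Skipping the block removes the distinction, and the tree code ensures that it never reappears later in the window.

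\section{Achievable Rates of AWGN PCNs}
\label{sec:awgn}
The same proof covers Gaussian noise without quantization. For $\alpha,\beta,\gamma,\delta\in[0,1]$ and $j=3,4$, let
\begin{align*}
c_j&=\sqrt{\alpha\beta h_{1j}P_1}+\sqrt{\delta h_{2j}P_2},\\
q_j&=(1-\alpha\beta)h_{1j}P_1+\bar\delta h_{2j}P_2+\bar\gamma c_j^2.
\end{align*}

\begin{corollary}
In the AWGN PCN with average power constraints, for all $\alpha,\beta,\gamma,\delta\in[0,1]$, every nonnegative pair satisfying (\ref{eq:region}) is achievable, where
\begin{align*}
\phi_0&=\mathcal C\Big(\frac{\alpha\bar\beta h_{12}P_1}{\bar\alpha h_{12}P_1+N_2}\Big),\\
\psi_1&=\mathcal C\Big(\frac{\bar\alpha h_{14}P_1}{N_4}\Big),\qquad
\psi_2=\mathcal C\Big(\frac{\bar\delta h_{23}P_2}{N_3}\Big),\\
\phi_2&=\min\Big\{\mathcal C\Big(\frac{q_3}{N_3}\Big),\,
\mathcal C\Big(\frac{q_4+(\sqrt\gamma c_4+\sqrt{h_{34}P_3})^2}{N_4}\Big)\Big\},\\
\phi_3&=\min_{j=3,4}\mathcal C\Big(\frac{\bar\alpha h_{1j}P_1+\bar\delta h_{2j}P_2}{N_j}\Big).
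\end{align*}
\end{corollary}
\begin{IEEEproof}
Take independent standard normal variables $G_1,\dots,G_5$ and set
\begin{align*}
X_3&=\sqrt{P_3}\,G_1,\\
U_1&=\sqrt\gamma\,G_1+\sqrt{\bar\gamma}\,G_2,\\
U_2&=\sqrt\beta\,U_1+\sqrt{\bar\beta}\,G_3,\\
X_1&=\sqrt{P_1}\,(\sqrt\alpha\,U_2+\sqrt{\bar\alpha}\,G_4),\\
X_2&=\sqrt{P_2}\,(\sqrt\delta\,U_1+\sqrt{\bar\delta}\,G_5).
\end{align*}
This law has the form (\ref{eq:law}). Given $(U_1,X_2,X_3)$, the unknown part of $Y_2$ is
\[
\sqrt{h_{12}P_1}\,\big(\sqrt{\alpha\bar\beta}\,G_3+\sqrt{\bar\alpha}\,G_4\big)+Z_2,
\]
which gives $\phi_0$. Given $V$, the inputs $X_1$ and $X_2$ are independent with variances $\bar\alpha P_1$ and $\bar\delta P_2$, which gives $\psi_1$, $\psi_2$ and $\phi_3$. The variables $G_2,\dots,G_5$ contribute power $q_j$ to $Y_j$, and $G_1$ enters $Y_4$ with coefficient $\sqrt\gamma c_4+\sqrt{h_{34}P_3}$, which gives $\phi_2$.

Read each likelihood in Section~\ref{sec:pdf} as a density. All of them are Gaussian with variance at least $N_j$, so the log-likelihood ratios are integrable. The proofs of Lemma~\ref{lem} and Theorem~\ref{thm} then hold as written.

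To meet the power constraints, draw the code with powers $\lambda P_i$, where $0<\lambda<1$. In the actual run, user $i$ sends zeros in place of any word of energy above $nP_i$. By the law of large numbers, the probability that some true input word is that large tends to zero, so the comparison with the ideal run is unaffected. Scaling the powers leaves each argument of $\mathcal C$ above at least $\lambda$ times its original value, and $\mathcal C(\lambda x)\ge\lambda\mathcal C(x)$ by concavity. Thus $(\lambda R_1,\lambda R_2)$ is achievable, and we let $\lambda\to1$.
\end{IEEEproof}

This region contains the Gaussian region of \cite[eqs.~(3) and (5)]{agb}. There, $\psi_1$ and $\psi_2$ are again lowered to minima over both receivers, and the term $\bar\delta h_{24}P_2$ is absent from $q_4$.

\section{Conclusion}
\label{sec:con}
We have proved that the partial decode-and-forward region of \cite{agb}, with two constraints removed, is achievable in discrete memoryless and AWGN PCNs. The timing of the relays is handled by the single equivalence (\ref{eq:key}), and every rate constraint comes from Lemma~\ref{lem}. The simplification concerns the proof and not the implementation: the codebook is large, and coming within a fraction of order $1/D$ of the boundary takes a relaying delay of $D^2$ blocks. No converse is claimed.

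\begin{thebibliography}{13}

\bibitem{vdm}
E.~C. van~der Meulen, ``Three-terminal communication channels,'' \emph{Adv. Appl. Prob.}, vol.~3, no.~1, pp. 120--154, 1971.

\bibitem{ceg}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp. 572--584, 1979.

\bibitem{agb}
S.~A. Astaneh, S.~Gazor, and H.~Behroozi, ``On the capacity of pairwise collaborative networks,'' arXiv:0807.0868, 2008.

\bibitem{xk05}
L.-L. Xie and P.~R. Kumar, ``An achievable rate for the multiple-level relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp. 1348--1358, 2005.

\bibitem{kgg}
G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, pp. 3037--3063, 2005.

\bibitem{xk07}
L.-L. Xie and P.~R. Kumar, ``Multisource, multidestination, multirelay wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, pp. 3586--3595, 2007.

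\bibitem{wx}
X.~Wu and L.-L. Xie, ``A unified relay framework with both D-F and C-F relay nodes,'' arXiv:1209.4889, 2012.

\bibitem{skm}
L.~Sankar, G.~Kramer, and N.~B. Mandayam, ``Offset encoding for multiple-access relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, pp. 3814--3821, 2007.

\bibitem{px}
J.~Ponniah and L.-L. Xie, ``Flow decomposition,'' arXiv:1801.04310, 2018.

\bibitem{wr}
J.~M. Wozencraft and B.~Reiffen, \emph{Sequential Decoding}. Cambridge, MA: MIT Press, 1961.

\bibitem{cmge}
H.-F. Chong, M.~Motani, H.~K. Garg, and H.~El~Gamal, ``On the Han--Kobayashi region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, pp. 3188--3195, 2008.

\bibitem{shannon}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, no.~1, pp. 6--25, 1957.

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp. 2307--2359, 2010.

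\end{thebibliography}

\end{document}
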